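# Recovering the Laplace–Beltrami Spectrum under Topological Noise of Small Volume and Area

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of the Laplace–Beltrami operator describes a shape independently of its pose, but topological noise can ruin it. Small bubbles create false eigenvalues, and thin bridges between distant parts can erase true ones.

We show that the spectrum can still be recovered from the intrinsic geometry of the noisy manifold. Let $\mathsf M$ be a fixed closed connected Riemannian $k$-manifold, $k\ge2$. Our noise has two stages. First, $\mathsf M$ is replaced by a closed manifold of any topology, with at most $\delta$ more volume, that has a map of odd degree to $\mathsf M$ increasing distances by at most $\delta$. Second, a region of volume at most $\delta$ and boundary area at most $\delta^{1-1/k}$ is replaced by an arbitrary region of volume at most $\delta$, which may join distant points.

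We define robust eigenvalues by letting the Rayleigh quotient cut a set of small area and ignore the mass of a set of small volume. For small $\delta$ and suitable budgets, each robust eigenvalue is within $O(\delta)$ of the corresponding eigenvalue of $\mathsf M$. The constant depends only on $\mathsf M$ and the index, and the rate is optimal. We also recover the span of the eigenfunctions below a spectral gap. For noise of the first stage alone, we determine exactly when the ordinary eigenvalues converge.

## 1 Introduction

Many methods for comparing and matching shapes use the eigenvalues and eigenfunctions of the Laplace–Beltrami operator. These depend only on the intrinsic metric, so they change little when a person moves an arm. A reconstructed surface, however, often has the wrong topology. It has holes, bubbles and small handles, and a hand resting on a hip may be fused to it. Such defects are a recognized obstacle in shape matching [16].

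Dey, Ranjan and Wang [12] studied the spectral effect of this noise. They allowed arbitrary changes inside small Euclidean balls, subject to small volume distortion, and proved that the Gaussian-weighted graph Laplacian with a sufficiently large bandwidth has a stable spectrum. That operator uses ambient distances, so it treats nearby parts as joined whether or not they are. They also explained why their result does not extend to the manifold Laplacian. This leaves the question behind their work open: does a noisy manifold still determine the Laplace–Beltrami spectrum of the clean one, and how accurately?

We answer this question for a broad class of noise, with the optimal rate. Noise moves eigenvalues in two ways. A region of small volume behind a narrow neck traps eigenfunctions and lowers the spectrum. A family of bridges of small total cross-section couples distant regions and raises it. We prove that correcting these two effects is enough, and that the correction needs no knowledge of where the noise is.

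**Related work.** Stability under diffeomorphisms of small distortion was studied in [11]. Fukaya [14] proved that eigenvalues are continuous under measured Gromov–Hausdorff convergence with bounded curvature and diameter. Cheeger and Colding [9] weakened the curvature assumption to a lower Ricci bound.

Without curvature bounds, the general results are one-sided. Fukaya proved upper semicontinuity. Portegies [17] proved it for oriented manifolds that converge in the intrinsic flat sense with converging volumes. Allen, Perales and Sormani [2] derived such convergence from distance non-increasing diffeomorphisms, bounded diameters and converging volumes. Our first stage of noise is patterned on their hypothesis.

Smoothed operators are stable when the distances used to build them change little. See Burago, Ivanov and Kurylev [6] for metric measure spaces, and Ageev and Aizenbud [1] for displaced point clouds. A single bridge destroys this hypothesis for geodesic distance. A single shrinking handle is harmless for the Laplace–Beltrami spectrum [8], but many small defects need not be [18].

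Our proofs use several earlier ideas. The map in Section 3 is a variant of the barycenter and projection constructions of Besson, Courtois and Gallot [4] and Burago and Ivanov [5]. The role of degree in the semicontinuity of volume goes back to Ivanov [15]. Section 4 combines Whitney extension with the use of medians for functions with a small jump set, due to De Giorgi, Carriero and Leaci [10]. A related extension theorem in Euclidean domains appears in [7], with an exceptional set that depends on the function. We need one set for all functions, on a manifold of uncontrolled geometry. Removing regions of small boundary area to obtain geometric stability also appears in [13].

**Contributions.** We introduce an intrinsic *robust spectrum*, with an area budget for cutting and a volume budget for trimming. For the noise described in the abstract, with small $\delta$ and suitable budgets, it recovers each eigenvalue of $\mathsf M$ with error $O(\delta)$ (Theorem 2.1). Nothing is assumed about the curvature, topology, orientability or connectedness of the noisy manifold, and its geodesic distances may be far from those of $\mathsf M$. To our knowledge, even convergence without a rate was not known for an intrinsic spectrum under such noise.

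Nearly optimal cuts and trims also recover the span of the eigenfunctions below a spectral gap (Theorem 2.2). For noise of the first stage alone, the ordinary eigenvalues converge exactly when sets of vanishing volume cannot trap functions of bounded energy (Theorem 2.3). This case includes the model of [12] when $\delta$ is small relative to the embedding. The robust spectrum is defined variationally, and we do not give an efficient algorithm for it.

## 2 Problem Formulation

**Notation.** Fix a closed connected smooth Riemannian manifold $\mathsf M$ of dimension $k\ge2$, scaled to have volume $1$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\phi_j$. Put $V_m=\operatorname{span}(\phi_0,\dots,\phi_m)$.

Area means $(k-1)$-dimensional Hausdorff measure. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Hilbert–Schmidt norm, and $E(u)=\int|du|^2$ for the energy of $u$ on its domain. We identify vectors with covectors. Positive constants $C,c$ depend only on $\mathsf M$, and subscripts indicate further dependence. Throughout, $\delta>0$ is below a threshold that depends on the same data as the constants.

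**Noise model.** A closed Riemannian $k$-manifold $\mathsf S$, possibly disconnected, is a *$\delta$-perturbation* of $\mathsf M$ if there is a continuous map $f:\mathsf S\to\mathsf M$ such that:

(C1) $f$ has odd degree, that is, degree $1$ modulo $2$.

(C2) $d_{\mathsf M}(f(y),f(y'))\le d_{\mathsf S}(y,y')+\delta$ for all $y,y'\in\mathsf S$.

(C3) $\operatorname{vol}(\mathsf S)\le1+\delta$.

A compact Riemannian $k$-manifold $\mathsf N$, possibly with boundary, is a *$\delta$-noisy copy* of $\mathsf M$ if it arises from a $\delta$-perturbation $\mathsf S$ as follows.

(C4) There is a compact domain $D\subseteq\mathsf S$, with smooth and possibly empty boundary, that embeds in $\mathsf N$ preserving the metric tensor. Calling the image $D$ as well, we have
$$\operatorname{vol}(\mathsf S\setminus D)\le\delta,\qquad \operatorname{vol}(\mathsf N\setminus D)\le\delta,\qquad \operatorname{area}(\partial D)\le\delta^{1-1/k}.$$

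The new region $\mathsf N\setminus D$ may connect the components of $\partial D$ in any pattern, or leave them open as holes. Their number is unrestricted. Only an upper bound on the noise is needed, since the conditions weaken as $\delta$ grows.

**Robust spectrum.** Let $K\subset\mathsf N$ be a compact set of finite area, called a *cut*. Let $\mathcal H(\mathsf N,K)$ be the space of bounded, locally Lipschitz functions on $\mathsf N\setminus K$ of finite energy. For a Borel set $B\subset\mathsf N$, called a *trim*, define
$$\lambda_i(\mathsf N;K,B)=\inf_{\mathcal W}\ \max_{u\in\mathcal W\setminus\{0\}}\ \frac{\int_{\mathsf N\setminus K}|du|^2}{\int_{\mathsf N\setminus B}u^2}.$$
Here $\mathcal W$ ranges over the $(i+1)$-dimensional subspaces of $\mathcal H(\mathsf N,K)$ on which the denominator is positive definite. With $K=B=\emptyset$ this is the ordinary (Neumann) eigenvalue $\lambda_i(\mathsf N)$. Cutting lowers it and trimming raises it.

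Given $\delta$ and $v$, call $K$ *admissible* if $\operatorname{area}(K)\le\delta^{1-1/k}$, and call $B$ *admissible* if $\operatorname{vol}(B)\le v$. The *robust eigenvalues* are
$$\lambda_i^{\delta,v}(\mathsf N)=\inf_{K\text{ admissible}}\ \sup_{B\text{ admissible}}\ \lambda_i(\mathsf N;K,B).$$
They depend only on the metric of $\mathsf N$ and the two budgets.

**High level framework.** We compare them with the spectrum of $\mathsf M$ in three steps.

*Step 1.* We replace $f$ by a Lipschitz map $F$ that is injective and has bounded infinitesimal distortion outside a set of volume $O(\delta)$.

*Step 2.* For each cut, we find one set of volume $O(\delta)$ outside of which every function transfers to $\mathsf M$ and extends with controlled energy.

*Step 3.* The metric distortion of $F$ has size $\sqrt\delta$ in $L^2$. We show that it cancels to order $\delta$ against smooth tensors, and deduce the eigenvalue bounds.

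These steps give our main result.

**THEOREM 2.1.** *There is a constant $C_*$, depending only on $\mathsf M$, with the following property. For every $i$ there are $c_i,C_i>0$ such that, whenever $\mathsf N$ is a $\delta$-noisy copy of $\mathsf M$ and $C_*\delta\le v\le c_i$,*
$$\lambda_i-C_i\delta\ \le\ \lambda_i^{\delta,v}(\mathsf N)\ \le\ \lambda_i+C_iv .$$
*In particular, the error is $O(\delta)$ for $v=C_*\delta$.*

For a given index $i$, call an admissible pair $(K,B)$ *$\varepsilon$-optimal* if, for every $j\le i+1$,
$$\sup_{B'\text{ admissible}}\lambda_j(\mathsf N;K,B')-\varepsilon\ \le\ \lambda_j^{\delta,v}(\mathsf N)\ \le\ \lambda_j(\mathsf N;K,B)+\varepsilon .$$
This condition also refers only to $\mathsf N$. The next result is proved in Appendix A.

**THEOREM 2.2.** *Suppose that $\lambda_i<\lambda_{i+1}$, and that the hypotheses of Theorem 2.1 hold for all indices up to $i+1$. Then a $C_iv$-optimal pair exists. Let $(K,B)$ be any $\varepsilon$-optimal pair. Let $u_0,\dots,u_i\in\mathcal H(\mathsf N,K)$ be orthonormal in $L^2(\mathsf N\setminus B)$, with $E(u_j)\le\lambda_j(\mathsf N;K,B)+\varepsilon$. Then for each $j\le i$ there is $g\in V_i$ with*
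$$\|u_j-g\circ f\|_{L^2(D\setminus B)}\le C_i\sqrt{v+\varepsilon}.$$

**Ordinary spectrum.** Let $\Lambda(\mathsf S,v)$ be the infimum of $E(u)/\|u\|^2$ over nonzero Lipschitz functions with $\operatorname{vol}\{u\ne0\}\le v$. By Cheeger's inequality, $\Lambda(\mathsf S,v)\ge\gamma^2/4$ if every domain $R$ of volume at most $v$ satisfies $\operatorname{area}(\partial R)\ge\gamma\operatorname{vol}(R)$.

**THEOREM 2.3.** *(i) Fix $i$ and $v>0$. If $\mathsf S$ is a $\delta$-perturbation of $\mathsf M$, with $\delta$ sufficiently small and $\Lambda(\mathsf S,v)\ge\lambda_i+1$, then $|\lambda_i(\mathsf S)-\lambda_i|\le C_{i,v}\delta$.*

*(ii) Let $\mathsf S_n$ be $\delta_n$-perturbations with $\delta_n\to0$. Then $\lambda_i(\mathsf S_n)\to\lambda_i$ for every $i$ if and only if $\Lambda(\mathsf S_n,v_n)\to\infty$ for every positive sequence $v_n\to0$.*

Appendix B shows that, for a fixed embedded $\mathsf M$ and small $\delta$, the $\delta$-close manifolds of [12] are $O(\delta)$-perturbations.

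**Standard tools.** We use Rademacher's theorem, the area and coarea formulas, and the approximate differentiability of Sobolev functions [3]. We also use the following two facts.

- If an open subset $R$ of a Euclidean ball of radius $\rho$ and its complement in the ball both have volume at least $a\rho^k$, then $\partial R$ has area at least $c(a,k)\rho^{k-1}$ inside the ball. This is the relative isoperimetric inequality [3].
- For a continuous map $F:\mathsf S\to\mathsf M$ and an open set $O\subseteq\mathsf S$, the mod $2$ degree $\deg(F,O,x)$ is locally constant in $x\notin F(\partial O)$. It is $0$ if $O$ contains no preimage of $x$, and equals the degree of $F$ if $O$ contains all of them.

## 3 Step 1: An Almost Isometric Map

In Sections 3–5 we fix a $\delta$-perturbation $\mathsf S$ with its map $f$.

### 3.1 Construction of the map

Let $r$ be a quarter of the injectivity radius of $\mathsf M$. For $s\in\mathsf M$, put $d_s=d_{\mathsf M}(\cdot,s)$ and $\theta_s=\nabla d_s$. Fix a smooth radial probability density compactly supported in $\{r<|\xi|<2r\}\subset\mathbb R^k$. Its image under $\exp_x$ is a measure $\nu_x=p(x,s)\,ds$, with $p$ smooth on $\mathsf M\times\mathsf M$. Under $\nu_x$, the vector $\theta_s(x)$ is uniform on the unit sphere. Hence, for symmetric tensors $A,T$ at $x$,
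$$k\int\theta_s\otimes\theta_s\,d\nu_x=\mathrm{Id},\qquad \int A(\theta_s,\theta_s)\,T(\theta_s,\theta_s)\,d\nu_x=\frac{2\langle A,T\rangle+\operatorname{tr}A\operatorname{tr}T}{k(k+2)}.\tag{3.1}$$

On $\mathsf S$, define $\ell_s(y)=\min_{y'}\{d_s(f(y'))+d_{\mathsf S}(y,y')\}$. This function is $1$-Lipschitz in each of $y$ and $s$. By (C2),
$$d_s(f(y))-\delta\le\ell_s(y)\le d_s(f(y)).\tag{3.2}$$

**LEMMA 3.1.** *There is a Lipschitz map $F:\mathsf S\to\mathsf M$ with $d_{\mathsf M}(F,f)\le C\delta$ everywhere and $|dF|^2\le k(1+C\delta)$ almost everywhere.*

*Proof.* For $y\in\mathsf S$, consider the smooth vector field
$$Z_y(x)=k\int\big(d_s(x)-\ell_s(y)\big)\,\theta_s(x)\,p(x,s)\,ds .$$
By (3.1) and (3.2),
$$|Z_y(f(y))|\le k\delta,\qquad \nabla Z_y(x)=\mathrm{Id}+O\big(d_{\mathsf M}(x,f(y))+\delta\big).$$
In normal coordinates at $f(y)$, the map $x\mapsto x-Z_y(x)$ is therefore a $\frac12$-contraction of a ball whose radius depends only on $\mathsf M$. Let $F(y)$ be its fixed point. On this ball we have $d_{\mathsf M}(x,F(y))\le C|Z_y(x)|$. In particular, $d_{\mathsf M}(f(y),F(y))\le C\delta$.

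If $y'$ is near $y$, then $F(y')$ lies in the same ball, and
$$|Z_y(F(y'))|=|(Z_y-Z_{y'})(F(y'))|\le k\,d_{\mathsf S}(y,y').$$
Thus $F$ is Lipschitz. By the theorems of Rademacher and Fubini, almost every $y$ is a point of differentiability of $F$ and of $\ell_s$ for almost every $s$. Differentiating $Z_y(F(y))=0$ there, using dominated convergence, gives
$$(\mathrm{Id}+O(\delta))\,dF=L,\qquad L=k\int\theta_s\otimes d\ell_s\,d\nu_{F(y)} .$$
The coordinates of $\sqrt k\,\theta_s$ are orthonormal in $L^2(\nu_{F(y)})$. Bessel's inequality now gives $|L|^2\le k\int|d\ell_s|^2\,d\nu_{F(y)}\le k$. ∎

### 3.2 Distortion of the map

Put $J=|\det dF|$ and $A=dF\,dF^{\mathsf T}-\mathrm{Id}$, so that $|F^*\xi|^2=|\xi|^2+A(\xi,\xi)$. Let $\#(x)$ be the number of preimages of $x$.

**LEMMA 3.2.** *The map $F$ has odd degree, and*
$$\int_{\mathsf M}(\#-1)\le C\delta,\qquad \int_{\mathsf S}\big(|1-J|+|A|^2+|\operatorname{tr}A|\big)\le C\delta .$$

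*Proof.* The map $F$ is homotopic to $f$ along short geodesics, so it has odd degree and is onto. By the arithmetic-geometric mean inequality, $J\le1+C\delta$. The area formula and (C3) give $1\le\int\#=\int J\le1+C\delta$. This proves the first estimate.

Let $\sigma_1,\dots,\sigma_k$ be the singular values of $dF/\sqrt{1+C\delta}$, with $C$ from Lemma 3.1, and let $P$ be their product. Then $\sum\sigma_a^2\le k$, $P\le1$ and $\int_{\mathsf S}(1-P)\le C\delta$. Moreover,
$$\sum_a(\sigma_a-1)^2+\Big(k-\sum_a\sigma_a^2\Big)\le C(1-P).$$
For $P\le\frac12$ this holds because the left side is bounded. For $P>\frac12$, sum the inequalities $(\sigma_a-1)^2\le\sigma_a^2-1-2\log\sigma_a$ and use $-2\log P\le4(1-P)$. Integration gives the second estimate. ∎

Let $\Omega_1\subseteq\mathsf M$ consist of the points having exactly one preimage, at which $F$ is differentiable and $|A|\le\frac12$. We remove a null set to make $\Omega_1$ Borel, and regard $A$ and $J$ as functions on it. There, $c\le J\le C$.

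Let $\omega$ be the push-forward of the volume of $\mathsf S$ under $F$. On $\Omega_1$ it has density $J^{-1}$. Lemma 3.2 gives $|\omega(R)-\operatorname{vol}(R)|\le C\delta$ for every Borel set $R$. It also shows that $\{\#\ge2\}$ and $F(\{|A|>\frac12\})$ have volume $O(\delta)$. Therefore
$$(\operatorname{vol}+\omega)(\mathsf M\setminus\Omega_1)\le C\delta,\qquad \int_{\Omega_1}\big(|J^{-1}-1|+|A|^2+|\operatorname{tr}A|\big)\le C\delta .\tag{3.3}$$

## 4 Step 2: Extension across the Noise

The manifold $\mathsf S\setminus K$ need not satisfy any Poincaré inequality. The following key lemma shows that all such failures can be confined to one small set.

**LEMMA 4.1.** *Let $K\subset\mathsf S$ be compact, with $\operatorname{area}(K)\le2\delta^{1-1/k}$. There is a compact set $\Omega\subseteq\Omega_1\setminus F(K)$ such that, with $G=F^{-1}(\Omega)$,*
$$\operatorname{vol}(\mathsf M\setminus\Omega)+\operatorname{vol}(\mathsf S\setminus G)\le C\delta .$$
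*There is also a linear map $u\mapsto U$ from $\mathcal H(\mathsf S,K)$ to $H^1(\mathsf M)$ such that $u=U\circ F$ and $du=F^*dU$ almost everywhere on $G$, and*
$$\|U\|_\infty\le\|u\|_\infty,\qquad \int_{\mathsf M\setminus\Omega}|dU|^2\le C\int_{\mathsf S\setminus G}|du|^2 .\tag{4.1}$$

The rest of this section proves the lemma.

### 4.1 The good set and its covers

Let $\mu$ be the restriction of $\operatorname{vol}+\omega$ to $\mathsf M\setminus\Omega_1$. Let $\beta$ be the restriction of area to $F(K)$. Then $\mu(\mathsf M)\le C\delta$ and $\beta(\mathsf M)\le C\delta^{1-1/k}$.

Fix $\varepsilon_0\in(0,1)$, to be chosen below in terms of $\mathsf M$. Call $x\in\mathsf M$ *regular* if, for every $\rho>0$,
$$\mu(\operatorname{Ball}(x,\rho))\le\varepsilon_0\rho^k,\qquad \beta(\operatorname{Ball}(x,\rho))\le\varepsilon_0\rho^{k-1}.$$

**CLAIM 4.1.** *The points that are not regular form a set of volume at most $C_{\varepsilon_0}\delta$.*

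*Proof.* Apply the Vitali covering lemma separately to the balls that violate each inequality. In the first case the selected disjoint balls satisfy $\sum\rho_a^k\le\mu(\mathsf M)/\varepsilon_0$. In the second case,
$$\sum\rho_a^k\le\Big(\sum\rho_a^{k-1}\Big)^{k/(k-1)}\le\big(\beta(\mathsf M)/\varepsilon_0\big)^{k/(k-1)}\le C_{\varepsilon_0}\delta .$$
The fivefold enlargements of these balls cover all points that are not regular. ∎

The set $F(K)$ has volume zero. We can therefore choose a compact set $\Omega$ of regular points of $\Omega_1\setminus F(K)$ whose complement has volume $O(\delta)$. Then $\operatorname{vol}(\mathsf S\setminus G)=\omega(\mathsf M\setminus\Omega)=O(\delta)$. Every point of $\mathsf M$ lies within $O(\delta^{1/k})$ of $\Omega$.

For small $h>0$, put $\rho(x)=\frac1{100}\max\{h,d_{\mathsf M}(x,\Omega)\}$. Choose a maximal family of disjoint balls $\operatorname{Ball}(x_a,\rho_a/3)$, where $\rho_a=\rho(x_a)$, and set $Q_a=\operatorname{Ball}(x_a,\rho_a)$. Since $\rho$ is $\frac1{100}$-Lipschitz, these balls have the usual properties of a Whitney cover:

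- The balls $0.7Q_a$ cover $\mathsf M$, and the balls $5Q_a$ have bounded overlap.
- If $Q_b$ meets $Q_a$, then their radii are comparable and $Q_b\subset5Q_a$.
- There is a smooth partition of unity $\psi_a$, supported in $Q_a$, with $|d\psi_a|\le C/\rho_a$.

For small $\delta$ and $h$, each $5Q_a$ is $2$-bi-Lipschitz to a Euclidean ball. It also lies in a ball of radius $110\rho_a$ about a regular point. Since $\omega\le C\operatorname{vol}+\mu$, we get
$$\mu(5Q_a)\le C\varepsilon_0\rho_a^k,\qquad \beta(5Q_a)\le C\varepsilon_0\rho_a^{k-1},\qquad \omega(5Q_a)\le C\rho_a^k,\tag{4.2}$$
with $C$ independent of $\varepsilon_0$ and $h$. We take $\varepsilon_0$ small enough that $\Omega_1$ fills at least half of each $Q_a$.

### 4.2 Comparing medians

Fix $u\in\mathcal H(\mathsf S,K)$, and put $\bar u=u\circ F^{-1}$ on $\Omega_1\setminus F(K)$. Let $t_a$ be a median of $\bar u$ on $Q_a\cap\Omega_1$ with respect to volume. The next claim uses degree in place of a Poincaré inequality on $\mathsf S$.

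**CLAIM 4.2.** *If $\varepsilon_0$ is small enough and $Q_b$ meets $Q_a$, then*
$$|t_a-t_b|\le C\rho_a^{1-k}\int_{F^{-1}(5Q_a)}|du| .$$

*Proof.* Let $t$ lie strictly between $t_a$ and $t_b$. The set $O_t=\{u>t\}$ is open in $\mathsf S$, and its boundary lies in the compact set $\Sigma_t=K\cup\{u=t\}$. Hence
$$R_t=\{x\notin F(\Sigma_t):\deg(F,O_t,x)=1\}$$
is open and has its boundary in $F(\Sigma_t)$.

A point $x\in\Omega_1\setminus F(K)$ has a single preimage. It therefore belongs to $R_t$ if $\bar u(x)>t$, and does not if $\bar u(x)<t$. By the definition of the medians, both $R_t$ and its complement occupy volume at least $c\rho_a^k$ in $5Q_a$. The relative isoperimetric inequality gives
$$\operatorname{area}(F(\Sigma_t)\cap5Q_a)\ge c\rho_a^{k-1},$$
with $c$ independent of $\varepsilon_0$. By (4.2), we can fix $\varepsilon_0$ so that $F(K)$ contributes at most half of this lower bound. Since $F$ is $C$-Lipschitz,
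$$\operatorname{area}\big(\{u=t\}\cap F^{-1}(5Q_a)\big)\ge c\rho_a^{k-1}.$$
Integrate over $t$ and apply the coarea formula. ∎

### 4.3 Proof of Lemma 4.1

Put $U_h=\sum_at_a\psi_a$, so that $|U_h|\le\|u\|_\infty$. On $Q_a$ we have $dU_h=\sum_b(t_b-t_a)\,d\psi_b$. Claim 4.2, the Cauchy–Schwarz inequality and the last bound in (4.2) give
$$\int_{Q_a}|dU_h|^2\le C\rho_a^{-k}\Big(\int_{F^{-1}(5Q_a)}|du|\Big)^2\le C\int_{F^{-1}(5Q_a)}|du|^2 .\tag{4.3}$$
By bounded overlap, the functions $U_h$ are bounded in $H^1(\mathsf M)$. Along a sequence $h\to0$ they converge, weakly in $H^1$ and almost everywhere, to a function $U_0$.

Let $x\in\Omega$, with preimage $y\notin K$. The balls $Q_a$ containing $x$ have radius $h/100$. By compactness of $\mathsf S$, all preimages of points near $x$ are near $y$. Since $u$ is continuous at $y$, we get $U_h(x)\to u(y)$. Thus $U_0=\bar u$ almost everywhere on $\Omega$.

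If $Q_a$ contains a point at distance more than $2h$ from $\Omega$, then $5Q_a$ misses $\Omega$. Sum (4.3) over these balls. Weak lower semicontinuity then gives the energy bound in (4.1) for $U_0$.

To obtain linearity, let $U$ minimize the energy among the $H^1$ functions that equal $\bar u$ almost everywhere on $\Omega$. This closed affine space contains $U_0$. Since $\Omega$ has positive volume, the minimizer exists, is unique, and depends linearly on $u$. Truncation shows that $\|U\|_\infty\le\|u\|_\infty$. Also $dU=dU_0$ almost everywhere on $\Omega$, so (4.1) holds for $U$.

Finally, $dF$ is invertible at each $y\in G$. If $u$ is differentiable at $y$, then $\bar u|_\Omega$ is differentiable at $F(y)$ with differential $du\circ(dF)^{-1}$. At almost every density point of $\Omega$ this equals the approximate differential $dU$. Null sets in $\Omega$ and $G$ correspond under $F$, so $du=F^*dU$ almost everywhere on $G$. ∎

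## 5 Step 3: Comparing the Spectra

### 5.1 Cancellation of the distortion

The bound (3.3) would only give errors of order $\sqrt\delta$. To do better, we use the functions $\ell_s$ a second time.

**LEMMA 5.1.** *For every smooth symmetric tensor field $T$ on $\mathsf M$,*
$$\Big|\int_{\Omega_1}\langle A,T\rangle\Big|\le C\delta\,\|T\|_{C^1}.$$

*Proof.* Take $\Omega$ from Lemma 4.1 with $K=\emptyset$. Since $|A|\le\frac12$ on $\Omega_1$, it suffices to bound the integral over $\Omega$.

Fix $s$. The function $d_s\circ F-\ell_s$ is $C$-Lipschitz, and it is bounded by $C\delta$ by (3.2) and Lemma 3.1. Let $W$ be its extension. By (4.1) and the Cauchy–Schwarz inequality,
$$\|W\|_\infty\le C\delta,\qquad \int_{\mathsf M\setminus\Omega}|dW|\le C\delta .\tag{5.1}$$
Over almost every point of $\Omega\cap\{r<d_s<2r\}$, we have $|F^*(\theta_s-dW)|=|d\ell_s|\le1$. Expand this inequality, using $|\theta_s|=1$ and $\mathrm{Id}+A\ge\frac12\mathrm{Id}$:
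$$A(\theta_s,\theta_s)\le2\langle\theta_s,dW\rangle+2|A||dW|-\tfrac12|dW|^2\le2\langle\theta_s,dW\rangle+2|A|^2 .$$

Multiply by the nonnegative smooth function $\chi_s=p(\cdot,s)\big(\|T\|_\infty+T(\theta_s,\theta_s)\big)$. Integration by parts and (5.1) give
$$\int_\Omega\chi_s\langle\theta_s,dW\rangle=-\int_{\mathsf M}W\operatorname{div}(\chi_s\theta_s)-\int_{\mathsf M\setminus\Omega}\chi_s\langle\theta_s,dW\rangle=O(\delta\|T\|_{C^1}).$$
With (3.3), this yields $\int_\Omega\chi_sA(\theta_s,\theta_s)\le C\delta\|T\|_{C^1}$, uniformly in $s$.

Now integrate over $s$ and use (3.1). The terms containing $\operatorname{tr}A$ are $O(\delta\|T\|_\infty)$ by (3.3). What remains is $\int_\Omega\langle A,T\rangle\le C\delta\|T\|_{C^1}$. Replacing $T$ by $-T$ completes the proof. ∎

Taking $T=d\phi\otimes d\phi$, and using (3.3) and the equivalence of norms on $V_m$, we obtain the following.

**COROLLARY 5.1.** *For every $\phi\in V_m$,*
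$$\big|E(\phi\circ F)-E(\phi)\big|+\big|\,\|\phi\circ F\|^2-\|\phi\|^2\big|\le C_m\delta\|\phi\|^2 .$$

### 5.2 Low and high frequencies

Fix $K,\Omega,G$ as in Lemma 4.1. For $u\in\mathcal H(\mathsf S,K)$ and an integer $m$, let $\phi$ be the orthogonal projection of $U$ onto $V_m$, and put $z=u-\phi\circ F$. Both $\phi$ and $z$ depend linearly on $u$.

**LEMMA 5.2.** *For every $i$ and $\kappa\in(0,\frac12)$, there are $m>i$ and $C'$, depending only on $\mathsf M$, $i$ and $\kappa$, such that every $u\in\mathcal H(\mathsf S,K)$ satisfies*
$$E(u)\ge E(\phi)+(1-\kappa)E(z)-C'\delta\|\phi\|^2,\tag{5.2}$$
$$\int_Gz^2+\Big|\int_Gu^2-\|\phi\|^2\Big|\le\kappa E(z)+C'\delta\|\phi\|^2 .\tag{5.3}$$

*Proof.* Put $w=U-\phi$. On $G$ we have $z=w\circ F$ and $dz=F^*dw$, so $\int_\Omega|dw|^2\le C\int_G|dz|^2$. By (4.1) and the volume bounds in Lemma 4.1,
$$\int_{\mathsf M\setminus\Omega}|dw|^2\le C\int_{\mathsf S\setminus G}|dz|^2+C_m\delta\|\phi\|^2 .$$
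Since $w\perp V_m$, it follows that
$$\lambda_{m+1}\|w\|^2\le E(w)\le CE(z)+C_m\delta\|\phi\|^2,\tag{5.4}$$
where $C$ does not depend on $m$.

Let $H=\mathbf 1_\Omega J^{-1}(\mathrm{Id}+A)-\mathrm{Id}$ and $\eta=\mathbf 1_\Omega J^{-1}-1$. By (3.3), $\|H\|^2+\|\eta\|^2\le C\delta$. The functions $\phi$ and $w$ are orthogonal both in $L^2$ and in energy. Therefore
$$\int_{\mathsf S}\langle d(\phi\circ F),dz\rangle=\int_{\mathsf M}H(d\phi,dw)+\int_{\mathsf S\setminus G}\langle d(\phi\circ F),dz\rangle,\qquad \int_G(\phi\circ F)\,z=\int_{\mathsf M}\eta\,\phi w .$$
The first quantity has absolute value at most $C_m\sqrt\delta\,\|\phi\|\,(E(w)^{1/2}+E(z)^{1/2})$. Expand $E(\phi\circ F+z)$ and apply Corollary 5.1, (5.4) and Young's inequality. This proves (5.2).

The second quantity has absolute value at most $C_m\sqrt\delta\,\|\phi\|\|w\|$, and $\int_Gz^2\le C\|w\|^2$. So the left side of (5.3) is at most $C\|w\|^2+C_m\delta\|\phi\|^2$. By (5.4), this gives (5.3) once $\lambda_{m+1}\ge C/\kappa$. ∎

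### 5.3 Proof of Theorem 2.1

*Upper bound.* Take $K=\partial D$. For $\phi\in V_i$, let $u$ equal $\phi\circ F$ on $D\setminus\partial D$ and $0$ on $\mathsf N\setminus D$. By Corollary 5.1 and (C4), every admissible $B$ satisfies
$$E(u)\le(\lambda_i+C_i\delta)\|\phi\|^2,\qquad \int_{\mathsf N\setminus B}u^2\ge\big(1-C_i(\delta+v)\big)\|\phi\|^2 .$$
Hence $\lambda_i(\mathsf N;\partial D,B)\le\lambda_i+C_iv$ when $\delta\le v\le c_i$.

*Lower bound.* Let $K\subset\mathsf N$ be any admissible cut. Apply Lemma 4.1 to $K'=(K\cap D)\cup\partial D$, regarded as a subset of $\mathsf S$. Put
$$B_K=\mathsf N\setminus(G\cap D).$$
Then $\operatorname{vol}(B_K)\le C_*\delta$ for a constant $C_*\ge1$ depending only on $\mathsf M$. So $B_K$ is admissible.

Transfer each function in $\mathcal H(\mathsf N,K)$ to $\mathcal H(\mathsf S,K')$ by keeping it on $D\setminus K'$ and setting it to zero on $\mathsf S\setminus D$. This linear operation does not increase energy, and it turns $\int_{\mathsf N\setminus B_K}u^2$ into $\int_Gu^2$.

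Apply Lemma 5.2 with $\kappa$ so small that $\kappa\lambda_i\le1-\kappa$. Every $(i+1)$-dimensional test space contains a nonzero $u$ whose $\phi$ is orthogonal to $\phi_0,\dots,\phi_{i-1}$. For this function, (5.2) and (5.3) give
$$E(u)\ge(\lambda_i-C'\delta)\|\phi\|^2+(1-\kappa)E(z),\qquad \int_Gu^2\le(1+C'\delta)\|\phi\|^2+\kappa E(z).\tag{5.5}$$
Thus $E(u)\ge(\lambda_i-C_i\delta)\int_Gu^2$. We conclude that $\lambda_i(\mathsf N;K,B_K)\ge\lambda_i-C_i\delta$ for every admissible $K$. ∎

### 5.4 Proof of Theorem 2.3

(i) Corollary 5.1 gives $\lambda_i(\mathsf S)\le\lambda_i+C_i\delta$. For the lower bound, assume $i\ge1$ and apply Lemma 5.2 with $K=\emptyset$.

Put $\tau=\|z\|_{L^1}/v$. The function $(|z|-\tau)_+$ is nonzero on a set of volume at most $v$, and $z^2\le(|z|-\tau)_+^2+2\tau|z|$. Hence
$$\|z\|^2\le\frac{E(z)}{\lambda_i+1}+\frac2v\|z\|_{L^1}^2 .$$
Splitting $\mathsf S$ into $G$ and its complement, and using (5.3), we also get
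$$\|z\|_{L^1}^2\le4\kappa E(z)+C_{i,\kappa}\delta\big(\|\phi\|^2+\|z\|^2\big),$$
$$\|u\|^2\le(1+C_{i,\kappa}\delta)\|\phi\|^2+\kappa E(z)+(1+\kappa)\|z\|^2 .$$
Choose $\kappa$ small in terms of $i$ and $v$, and then take $\delta$ small. The three inequalities give
$$\|u\|^2\le(1+C_{i,v}\delta)\|\phi\|^2+\frac{1-\kappa}{\lambda_i}E(z).$$
Using this in place of the second inequality of (5.5), we obtain $\lambda_i(\mathsf S)\ge\lambda_i-C_{i,v}\delta$.

(ii) Suppose the condition on $\Lambda$ holds. By a diagonal argument, for each $i$ there is $v>0$ such that $\Lambda(\mathsf S_n,v)\ge\lambda_i+1$ for all large $n$. Convergence follows from (i).

Suppose the condition fails. Along a subsequence there are functions $u_n$ with $\|u_n\|=1$, $E(u_n)\le L$ for a fixed $L$, and $\operatorname{vol}\{u_n\ne0\}\to0$. Choose $m$ with $L<\lambda_m<\lambda_{m+1}$. The functions $\phi_j\circ F_n$, $j\le m$, and their gradients are uniformly bounded. Their inner products with $u_n$, in $L^2$ and in energy, therefore tend to zero. Testing with these $m+2$ functions gives $\lambda_{m+1}(\mathsf S_n)\le\lambda_m+o(1)$ along the subsequence. So the eigenvalues do not all converge. ∎

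## 6 Discussions

**Optimality of the rate.** Let $\mathsf N$ be $\mathsf M$ rescaled to volume $1+\delta$. It is a $\delta$-perturbation of $\mathsf M$, and also a noise-free copy of itself. For $i\ge1$, the $i$-th eigenvalues of the two manifolds differ by a quantity of order $\delta$. No rule that sees only $\mathsf N$ and $\delta$ can have error $o(\delta)$ in both cases.

**Why both cut and trim?** Adding $i$ tiny spheres as extra components makes $\lambda_i(\mathsf N)=0$, and cutting cannot raise it. So trimming is needed.

The need for cutting is an instance of the classical crushed ice effect [18]. On a round sphere, remove balls of radius $a$ around an antipodally symmetric $h$-net. Join antipodal holes by tubes of length comparable to $a$, so that the antipodal map extends to an isometry fixing the middle of each tube. We can let $h,a\to0$ so that the total area $h^{-k}a^{k-1}$ tends to zero while the sum of the capacities of the holes tends to infinity. The noise level then tends to zero. But odd functions vanish in the middle of every tube, so their Rayleigh quotients diverge. All odd eigenfunctions of the sphere are lost, and trimming cannot lower an eigenvalue.

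**Dependency on $\mathsf M$.** The constants in Theorems 2.1–2.3 use only the intrinsic metric of $\mathsf M$. They are unaffected when two parts of an embedded shape come arbitrarily close, and bridges between such parts are covered as long as (C4) holds. If $C_*$ is unknown, one can take $v=\delta\log(1/\delta)$ and lose a logarithmic factor for small $\delta$. Unlike the bound in [12], ours is not uniform in the index $i$.

**Future directions.** The main open problem is computational. The choice of a cut resembles a Mumford–Shah problem, and it would be useful to have a tractable relaxation on triangle meshes with the same guarantee. Another question is whether the linear rate persists when the clean manifold has corners or a boundary.

## A Proof of Theorem 2.2

The two bounds in Section 5.3 show that $(\partial D,B_{\partial D})$ is $C_iv$-optimal. Now let $(K,B)$ be any $\varepsilon$-optimal pair, and put $e=v+\varepsilon$. We may assume that $e$ is small, since otherwise $g=0$ works. In this appendix, constants may depend on $i$. By Theorem 2.1, for $j\le i+1$ and every admissible $B'$,
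$$\lambda_j(\mathsf N;K,B')\le\lambda_j+Ce,\qquad \lambda_j(\mathsf N;K,B)\ge\lambda_j-Ce .\tag{A.1}$$

**The trim $B_K$.** Choose functions successively from nearly optimal test spaces of dimensions $1,\dots,i+1$. This gives $\hat u_0,\dots,\hat u_i$, orthonormal in $L^2(\mathsf N\setminus B_K)$, with $E(\hat u_j)\le\lambda_j+Ce$. Transfer them to $\mathsf S$ as in Section 5.3. Apply Lemma 5.2 with $(i+2)\lambda_i\kappa\le\frac14$, and let $\phi^j,z_j$ be the resulting parts. By (5.2) and (5.3), $\|\phi^j\|$ and $E(z_j)$ are bounded.

Put $\zeta=\sum_jE(z_j)$ and $\alpha_l=\sum_j\langle\phi^j,\phi_l\rangle^2$. Applying (5.3) to unit linear combinations of the $\hat u_j$, and to each $\hat u_j$ separately, gives
$$\alpha_l\le1+\kappa\zeta+C\delta,\qquad \sum_l\alpha_l\ge i+1-\kappa\zeta-C\delta .$$
Writing $\lambda_l=\lambda_i+(\lambda_l-\lambda_i)$, we deduce
$$\sum_l\lambda_l\alpha_l\ge\sum_{l\le i}\lambda_l-\frac\zeta4-C\delta+(\lambda_{i+1}-\lambda_i)\sum_{l>i}\alpha_l .$$
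On the other hand, summing (5.2) gives $\sum_l\lambda_l\alpha_l+\zeta/2\le\sum_{l\le i}\lambda_l+Ce$. Hence $\zeta+\sum_{l>i}\alpha_l\le Ce$. Let $g_j$ be the projection of $\phi^j$ onto $V_i$. By (5.3),
$$\int_{\mathsf N\setminus B_K}|\hat u_j-g_j\circ F|^2\le Ce .\tag{A.2}$$

**Changing the trim.** Let $\tilde u_j$ be $\hat u_j$ truncated at the levels $\pm(1+\max_l\|g_l\|_\infty)$, which are bounded. Truncation preserves (A.2) and does not increase energy. At a point of $\mathsf N\setminus B_K$ where some function is truncated, we have $\sum_j\hat u_j^2\le C\sum_j|\hat u_j-g_j\circ F|^2$. So the Gram matrix changes by $O(e)$.

The functions $\tilde u_j$ are bounded, so replacing $B_K$ by $B$ changes their Gram matrix by a further $O(v)$. After orthonormalization in $L^2(\mathsf N\setminus B)$, their total energy is thus at most $\sum_{l\le i}\lambda_l+Ce$. By (A.1), the given functions $u_j$ satisfy the same bound.

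**Comparing the two families.** Consider the finite-dimensional subspace of $L^2(\mathsf N\setminus B)$ spanned by both families. Assign to each element the least energy of a representative in their span in $\mathcal H(\mathsf N,K)$. This is a quadratic form, and its $l$-th eigenvalue is at least $\lambda_l(\mathsf N;K,B)$. Let $\xi_l$ be its orthonormal eigenvectors.

For either orthonormal family, let $q_l$ be the sum of the squared coefficients of $\xi_l$. Then $q_l\le1$ and $\sum q_l=i+1$. By (A.1), the total energy of the family is at least
$$\sum_{l\le i}\lambda_l-Ce+(\lambda_{i+1}-\lambda_i)\sum_{l>i}q_l .$$
Hence $\sum_{l>i}q_l\le Ce$. Both families therefore lie within $C\sqrt e$ of $\operatorname{span}(\xi_0,\dots,\xi_i)$. All three spans have dimension $i+1$, so each $u_j$ lies within $C\sqrt e$ of the span of the $\tilde u_l$.

Finally, $\|\tilde u_l-g_l\circ f\|_{L^2(D)}\le C\sqrt e$. This follows from (A.2), the boundedness of $\tilde u_l$ on $B_K$, and $d_{\mathsf M}(F,f)\le C\delta$. ∎

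## B The $\delta$-Close Model

Let $\mathsf M$ and $\mathsf S$ be closed $k$-dimensional submanifolds of $\mathbb R^d$. They are $\delta$-close in the sense of [12] if there are finitely many pairwise disjoint compact smooth domains $X_j\subset\mathsf M$, and likewise $Y_j\subset\mathsf S$, with the following properties. Each pair $X_j,Y_j$ lies in a common Euclidean ball of radius $\delta$, and $\operatorname{vol}(Y_j)/\operatorname{vol}(X_j)\in[1-\delta,1+\delta]$. There is a diffeomorphism $\Phi:\mathsf M\setminus\bigcup X_j\to\mathsf S\setminus\bigcup Y_j$ that moves points by at most $\delta$ and has Jacobian in $[1-\delta,1+\delta]$.

**LEMMA B.1.** *If $\mathsf S$ is $\delta$-close to $\mathsf M$ and $\delta\le c$, then $\mathsf S$ is a $C\delta$-perturbation of $\mathsf M$. Here $c$ and $C$ depend also on the embedding of $\mathsf M$.*

*Proof.* Condition (C3) is immediate. The manifold $\mathsf S$ lies within $2\delta$ of $\mathsf M$. Let $f$ be the nearest point projection onto $\mathsf M$, whose differential has operator norm at most $1+C\delta$ there. Then $d_{\mathsf M}(f(y),f(y'))\le(1+C\delta)\,d_{\mathsf S}(y,y')$. The left side is at most the diameter of $\mathsf M$, so (C2) holds with error $C\delta$.

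It remains to check the degree. Enlarge each $X_j$ to $X'_j$ by thin closed collars, keeping these sets disjoint and of diameter $O(\delta)$. Let $\mathsf M'$ be the closure of the complement of their union. At its inner end, the image under $\Phi$ of each connected collar accumulates on a connected subset of $\bigcup Y_j$, and hence on a single $Y_j$. So the closure of $\mathsf S\setminus\Phi(\mathsf M')$ is a disjoint union of compact domains $Y'_j$ of Euclidean diameter $O(\delta)$.

Define $g=\Phi^{-1}$ on $\Phi(\mathsf M')$. Extend it continuously over each $Y'_j$, with values in a nearby convex ball of $\mathsf M$ of radius $O(\delta)$. Then $g$ is within $O(\delta)$ of $f$, so the two maps are homotopic. With compatible triangulations, we have the following identity of chains modulo $2$:
$$g_\#[\mathsf S]+[\mathsf M]=\sum_jg_\#[Y'_j]+\sum_j[X'_j].$$
Each component of $\partial\mathsf M'$ occurs in the boundary of exactly one term of each sum. It bounds a chain within distance $O(\delta)$ of itself. Add that chain to both terms. The total is unchanged, and every term becomes a cycle inside a ball of radius $O(\delta)$. Such a cycle is null-homologous, so $g$ and $f$ have odd degree. ∎
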